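# The Critical Learning Rate of Generalized Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Thompson Sampling (Li, 2013) follows an expert drawn from exponential weights. Its regret bounds rest on one lemma: at a small learning rate, the total excess loss of the drawn experts is $O(\ln(1/p_1))$, where $p_1$ is the prior weight of the true expert. We determine how far this lemma extends. For every prior, every learning rate $\eta$ and a general class of losses, we give a formula for the worst-case total loss, up to constants. Each loss has a critical rate $\eta^*$. With a uniform prior on $N$ experts, the total has order $\ln N$ below $\eta^*$, order $\ln^2N$ at $\eta^*$, and order $N^{1-\eta^*/\eta}\ln N$ above it. Bayes' rule is exactly critical, and the transition carries over to regret. With $K$ arms and $T$ steps, Thompson Sampling can incur regret $\Omega(\min\{T,\sqrt{KT}\ln N\})$, whatever uniform exploration or Feel-Good bonus is added.

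## 1 Introduction

Thompson Sampling [11] draws a model from the posterior and acts as if that model were true. Li [5] viewed the posterior as exponential weights, and allowed other losses, other learning rates and some uniform exploration. His contextual regret bounds depend on the experts only through $\ln(1/p_1)$. They require a small learning rate, so they do not cover Thompson Sampling itself.

Later work improved the dependence on $T$ but kept this restriction. Regret $O(\sqrt{KT\ln N})$ is attainable [3], and Zhang [14] attains it by sampling with an optimistic "Feel-Good" bonus. He too needs a small rate, and remarks that the Bayesian rate is too large for his technique. For the exact posterior, Neu et al. [8] obtain the same order on average over a correct prior. The lower bounds of [6, 14] exploit insufficient exploration, which uniform exploration and the bonus are designed to repair. These results leave open whether the small rate is necessary.

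The quantity behind these analyses is the total prediction loss of the sampled experts, and three cases of it have been studied.

- For tempered posteriors, the prior weight of the truth controls the loss [13, 2].
- For the exact posterior, many wrong models can jointly imitate the truth [1]. Poland [9] bounds the total loss through an entropy potential, so we claim no novelty for the order of the $\ln^2N$ upper bound. We know of no earlier matching lower bound.
- For the posterior mode, the total can have order $1/p_1$ [10].

This paper gives matching upper and lower bounds for every prior and every finite learning rate (Theorem 1). A bound in terms of $p_1$ alone exists if and only if $\eta<\eta^*$. For a uniform prior we also find the leading constants, in the limit of small per-step losses.

We then turn to regret (Theorems 2–4). To guarantee a small constant average regret, a tempered posterior needs $O(K\ln N)$ steps and the exact posterior needs $\Theta(K\ln^2N)$. Any fixed higher power of the likelihood needs a number of steps polynomial in $N$.

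## 2 Preliminaries

We use the setting of [5]. At step $t=1,\dots,T$:

- An adversary, who may look at the past, reveals a context $x_t$.
- The learner picks one of $K\ge2$ arms, $a_t$, and observes a reward $r_t\in\{0,1\}$ with mean $\mu(x_t,a_t)$.

There are $N\ge2$ experts. Expert $i$ predicts the mean by $f_i(x,a)$ and recommends an arm with the highest prediction. Expert 1 is correct, so $f_1=\mu$. We call the other experts *wrong*. The regret is
$$R(T)=\mathbf E\sum_{t=1}^T\Big(\max_a\mu(x_t,a)-\mu(x_t,a_t)\Big).$$

Given a loss $\ell$, the *shifted loss* of expert $i$ is $\hat l_{i,t}=\ell(f_i(x_t,a_t),r_t)-\ell(f_1(x_t,a_t),r_t)$. Given a positive prior $\mathbf p$ and a rate $\eta>0$, define
$$w_{i,t}=p_i\exp\Big(-\eta\sum_{s<t}\hat l_{i,s}\Big),\qquad W_t=\sum_iw_{i,t},\qquad \bar w_{i,t}=\frac{w_{i,t}}{W_t}.$$
The shift cancels in $\bar w_{i,t}$, and it keeps $w_{1,t}=p_1$.

*Generalized Thompson Sampling* plays a uniformly random arm with probability $\gamma$. Otherwise it follows an expert drawn from $\bar{\mathbf w}_t$. With the logarithmic loss and $\eta=1$, the vector $\bar{\mathbf w}_t$ is the exact posterior.

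Let $\bar l_t=\sum_i\bar w_{i,t}\,\mathbf E[\hat l_{i,t}\mid\text{past},x_t,a_t]$. We study
$$\mathcal L(\mathbf p)=\sup\ \mathbf E\sum_{t=1}^T\bar l_t,$$
where the supremum is over horizons, prediction functions and adversaries. Lemma 1 of [5] gives $\mathcal L(\mathbf p)=O(\ln(1/p_1))$ at one particular rate.

## 3 The Critical Learning Rate

Let all predictions lie in a set $\mathcal V\subseteq[0,1]$. For $\mu,f\in\mathcal V$, put $Z_{\mu,f}=\ell(f,r)-\ell(\mu,r)$, where $r$ is Bernoulli with mean $\mu$. We assume:

- **(A1)** $|Z_{\mu,f}|\le b$ for all $\mu,f\in\mathcal V$.
- **(A2)** The *critical rate* $\eta^*=\sup\{\eta:\mathbf Ee^{-\eta Z_{\mu,f}}\le1\text{ for all }\mu,f\in\mathcal V\}$ is positive and finite.

The critical rate is the best constant in the central condition of [12]. The boundedness and self-boundedness conditions of [5] make it positive. It is finite whenever a wrong prediction can beat the true one on a possible outcome. By continuity, $\mathbf Ee^{-\eta^*Z_{\mu,f}}\le1$, and so $\mathbf EZ_{\mu,f}\ge0$.

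Write $\lambda=\eta/\eta^*$. For $y\ge0$, define
$$g(y)=\frac y{1+y},\qquad \psi(y)=\int_0^1\frac{y\,du}{y+u^\lambda},\qquad \Psi(y)=\int_0^1\ln\big(1+yu^{-\lambda}\big)\,du .$$

Our formula flattens the prior by capping the weights of the wrong experts. For $m\in[p_1,1]$, let $c(m)\in[0,\max_{i\ge2}p_i]$ be the cap that leaves total weight $m$:
$$p_1+\sum_{i\ge2}\min\{p_i,c(m)\}=m .$$
Define
$$A(m)=\sum_{i\ge2}\psi\Big(\frac{\min\{p_i,c(m)\}}m\Big),\qquad \mathcal C(\mathbf p)=\sum_{i\ge2}\Psi(p_i)+\int_{p_1}^1A(m)\,\frac{dm}m .$$
At $\lambda=1$ we have $\psi(y)=y\ln(1+1/y)$, so $A(m)$ is essentially the Shannon entropy of the flattened prior.

## 4 Analysis

We use the following elementary facts.

- The functions $g,\psi,\Psi$ are increasing, concave and zero at zero. Also $g\le\psi\le1$ and $y\Psi'(y)=\psi(y)$, whence $\psi\le\Psi$.
- Integration by parts gives $\Psi(y)=\ln(1+y)+\lambda\psi(y)$.
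- With $\rho=\min\{1,1/(2\lambda)\}$, the inequality $\ln(1+z)\le z^\rho/\rho$ gives
$$\Psi(y)\le2y^\rho/\rho.\tag{1}$$
- Let $U(\mathbf w,m)=\sum_{i\ge2}\Psi(w_i/m)$. For any sequence $1=m_0\ge m_1\ge\dots>0$, telescoping gives
$$\sum_{t=1}^T\big[U(\mathbf w_t,m_t)-U(\mathbf w_{t+1},m_t)\big]=U(\mathbf p,1)-U(\mathbf w_{T+1},m_T)+\sum_{t=1}^T\int_{m_t}^{m_{t-1}}\sum_{i\ge2}\psi\Big(\frac{w_{i,t}}m\Big)\frac{dm}m.\tag{2}$$

### 4.1 Main Theorem

**Theorem 1.** *Under (A1) and (A2), for every prior, every $\eta>0$, and every $K$ and $\gamma$,*
$$e^{-2\eta b}\,\mathcal C(\mathbf p)\ \le\ \eta\,\mathcal L(\mathbf p)\ \le\ e^{\eta b}\Big(\mathcal C(\mathbf p)+\ln\frac1{p_1}\Big).$$

Since $\Psi(y)\ge\psi(y)\ge y/2$ on $[0,1]$, we have $\mathcal C(\mathbf p)\ge\frac12\ln(1/p_1)$. The two sides therefore differ by a factor of at most $3e^{3\eta b}$.

Both directions rest on the next lemma. It says that the expected decrease of $\Psi$ measures the loss contributed by one expert.

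**Lemma 1.** *Let $|Z|\le b$ and $\mathbf Ee^{-\eta Z/\lambda}\le1$. For $y>0$, put $D=\Psi(y)-\mathbf E\Psi(ye^{-\eta Z})$. Then $D\ge e^{-\eta b}\eta\,g(y)\,\mathbf EZ$. If $\mathbf Ee^{-\eta Z/\lambda}=1$, then also $D\le e^{\eta b}\eta\,g(y)\,\mathbf EZ$.*

*Proof.* Let $X=e^{-\eta Z/\lambda}$ and $h(s)=\Psi(ys^\lambda)$. Then
$$h'(s)=\frac{\lambda\psi(ys^\lambda)}s=\lambda\int_0^{1/s}\frac{y\,dv}{y+v^\lambda},\qquad h''(s)=-\frac{\lambda g(ys^\lambda)}{s^2}.$$
Taylor's formula at $s=1$ gives
$$D=\lambda\psi(y)(1-\mathbf EX)+\lambda\,\mathbf E\int_1^X\frac{X-s}{s^2}\,g(ys^\lambda)\,ds.\tag{3}$$
For $s$ between $1$ and $X$, the ratio $g(ys^\lambda)/g(y)$ lies in $[e^{-\eta b},e^{\eta b}]$. Moreover,
$$\int_1^X\frac{X-s}{s^2}\,ds=X-1-\ln X .$$
Both claims now follow from $\psi\ge g$ and $-\lambda\ln X=\eta Z$. $\square$

*Proof of the upper bound in Theorem 1.* Let $V_t=W_t-\max_{i\ge2}w_{i,t}$ and $m_t=\min\{m_{t-1},V_t\}$. Then $m_t\ge p_1$, and $\bar w_{i,t}\le g(w_{i,t}/m_t)$ for every wrong expert. By Lemma 1, the left side of (2) has expectation at least $e^{-\eta b}\eta\,\mathbf E\sum_t\bar l_t$.

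It remains to bound the last term of (2). Fix $m\in(p_1,1)$. Let $\tau$ be the first $t\le T$ with $V_t\le m$, or $T$ if there is none. Put $y_i=w_{i,\tau}/m$. It suffices to prove
$$\mathbf E\Big[\mathbb I(V_\tau\le m)\sum_{i\ge2}\psi(y_i)\Big]\le1+A(m),\tag{4}$$
and to integrate this against $dm/m$.

Let $y^*=c(m)/m$ and $d=\psi'(y^*)$, and define
$$\chi(y)=\psi(\min\{y,y^*\})-d\min\{y,y^*\}.$$
Since $\psi$ is concave, $\chi$ is nonnegative, nondecreasing and concave, and $\psi(y)\le\chi(y)+dy$.

When $V_\tau\le m$, the heaviest wrong expert contributes at most $1$ to (4). The remaining $y_i$ sum to at most $1-p_1/m$. So the quantity inside the expectation is always at most
$$1+d\,(1-p_1/m)+\sum_{i\ge2}\chi(y_i).$$

We claim that $x\mapsto\chi(x^\lambda)$ is concave. For $\lambda\le1$, it is a composition of nondecreasing concave functions. For $\lambda>1$, write $\psi(x^\lambda)=xF(1/x)$, where $F(z)=\int_0^z(1+v^\lambda)^{-1}dv$. Its second derivative is $F''(1/x)/x^3\le0$. Thus $\psi(x^\lambda)-dx^\lambda$ is concave, and it stays concave when held constant after its maximum.

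Each $w_{i,t}^{1/\lambda}$ is a supermartingale, by the definition of $\eta^*$. Optional stopping and Jensen's inequality give $\mathbf E\chi(y_i)\le\chi(p_i/m)$. By the definition of the cap,
$$\sum_{i\ge2}\chi(p_i/m)=A(m)-d\,(1-p_1/m).$$
This proves (4). $\square$

*Proof of the lower bound in Theorem 1.* For any $\eta'>\eta^*$, some $Z=Z_{\mu,f}$ has $\mathbf Ee^{-\eta'Z}>1$. This $Z$ is nonconstant and satisfies $\mathbf Ee^{-\eta_0Z}=1$ for some $\eta_0\in[\eta^*,\eta')$. We prove the bound with $\lambda=\eta/\eta_0$. Since $\mathcal C(\mathbf p)$ is continuous in $\lambda$, letting $\eta'\downarrow\eta^*$ then finishes the proof.

The contexts are $2,\dots,N$, and all arms have mean $\mu$. In context $j$, expert $j$ predicts $f$ on every arm and all other experts predict $\mu$. The adversary always shows the context $j_t$ of a heaviest wrong expert. Put
$$M_t=\min_{s\le t}w_{j_s,s},\qquad m_t=p_1+\sum_{i\ge2}\min\{p_i,M_t\}.$$
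Then $m_1=1$ and $c(m_t)=M_t$. Each wrong expert $i$ satisfies two invariants.

(a) *If $i\ne j_t$, then $w_{i,t}\le\min\{p_i,M_t\}$.* The bound by $M_t$ follows by induction. Either the updated expert stays above $M_t$ and is selected again, or the new largest weight becomes $M_{t+1}$. For the bound by $p_i$, an expert never selected has weight $p_i$, and one already selected has $M_t\le p_i$.

(b) *For $t\ge2$, $w_{i,t}\ge e^{-\eta b}\min\{p_i,M_{t-1}\}$.* A weight changes at step $s$ only if it is at least $M_s$, and it is then multiplied by at least $e^{-\eta b}$.

By (a), $\bar w_{j_t,t}\ge g(w_{j_t,t}/m_t)$. By Lemma 1, the left side of (2) therefore has expectation at most $e^{\eta b}\eta\,\mathbf E\sum_t\bar l_t$. By (b) and concavity, the sum inside the integral in (2) is at least $e^{-\eta b}A(m)$. Hence
$$e^{\eta b}\eta\,\mathbf E\sum_{t\le T}\bar l_t\ \ge\ U(\mathbf p,1)-\mathbf EU(\mathbf w_{T+1},p_1)+e^{-\eta b}\,\mathbf E\int_{m_T}^1A(m)\frac{dm}m .$$

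Since $0<\rho\eta<\eta_0$, strict Jensen gives $q=\mathbf Ee^{-\rho\eta Z}<1$. The selected expert carries at least a $1/N$ share of $\sum_{i\ge2}w_{i,t}^\rho$. The expectation of this sum therefore shrinks at each step by a factor of at most $1-(1-q)/N$.

It follows that $m_T\to p_1$ in probability and, by (1), that $\mathbf EU(\mathbf w_{T+1},p_1)\to0$. Letting $T\to\infty$ proves the bound. $\square$

To evaluate the formula, put
$$\Lambda(n)=n\,\psi(1/n)=\int_0^1\frac{du}{u^\lambda+1/n}.$$

**Corollary 1.** *Fix the loss and $\eta$, and take the uniform prior. As $N\to\infty$,*
$$\mathcal L(\mathbf p)=\theta_N\,\frac{\ln N}\eta\times\begin{cases}1/(1-\lambda),&\lambda<1,\\[2pt] \ln N,&\lambda=1,\\[2pt] \dfrac{\pi/\lambda}{\sin(\pi/\lambda)}\,N^{1-1/\lambda},&\lambda>1,\end{cases}$$
*where $e^{-2\eta b}-o(1)\le\theta_N\le e^{\eta b}+o(1)$. Over all priors, $\mathcal L(\mathbf p)$ is bounded by a function of $p_1$ if and only if $\eta<\eta^*$.*

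*Proof.* Let $n=N-1$ and $\Lambda=\Lambda(n)$. For any prior, Jensen's inequality gives $A(m)\le\Lambda$ and $\sum_{i\ge2}\Psi(p_i)\le n\Psi(1/n)\le1+\lambda\Lambda$. So
$$\mathcal C(\mathbf p)\le\Lambda\ln(1/p_1)+1+\lambda\Lambda.\tag{5}$$
If the wrong experts have equal weights, concavity gives $A(m)\ge(1-p_1/m)\Lambda$ and $\sum_{i\ge2}\Psi(p_i)\ge(1-p_1)\Lambda$. In that case $\mathcal C(\mathbf p)\ge\Lambda\ln(1/p_1)$.

The three displayed factors are the asymptotics of $\Lambda$. This is immediate for $\lambda<1$, and $\Lambda=\ln N$ exactly for $\lambda=1$. For $\lambda>1$, use
$$\Lambda=n^{1-1/\lambda}\int_0^{n^{1/\lambda}}\frac{dv}{1+v^\lambda}.$$

Theorem 1 now gives every claim except the upper constant for $\lambda<1$, which follows from the usual argument for tempered posteriors [13]. The Taylor expansion in Lemma 1, applied to $h(s)=s^\lambda$, gives $\mathbf Ee^{-\eta Z}\le1-e^{-\eta b}(1-\lambda)\eta\,\mathbf EZ$. Hence
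$$\mathbf E\ln(W_{t+1}/W_t)\le-e^{-\eta b}(1-\lambda)\eta\,\mathbf E\bar l_t .$$
Sum over $t$ and use $W_{T+1}\ge p_1$. $\square$

The theorem also identifies which priors can be used with infinitely many experts.

**Corollary 2.** *For a countable class, $\mathcal L(\mathbf p)$ is always finite when $\lambda<1$. When $\lambda=1$, it is finite if and only if $\mathbf p$ has finite Shannon entropy. When $\lambda>1$, it is finite if and only if $\sum_ip_i^{1/\lambda}<\infty$.*

*Proof.* Since $\bar w_{i,t}\le g(w_{i,t}/p_1)$, telescoping Lemma 1 for each expert gives
$$\eta\mathcal L\le e^{\eta b}\sum_{i\ge2}\Psi(p_i/p_1)\le \frac{e^{\eta b}}{p_1}\sum_{i\ge2}\Psi(p_i).$$
Conversely, let all experts beyond the $N$th copy expert 1. Applying Theorem 1 and letting $N\to\infty$ gives $\eta\mathcal L\ge e^{-2\eta b}\sum_{i\ge2}\Psi(p_i)$.

Finally, $\Psi(y)=\ln(1+y)+\lambda y\Lambda(1/y)$. As $y\to0$, this has order $y$, $y\ln(1/y)$ and $y^{1/\lambda}$ in the three cases. $\square$

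### 4.2 Square Loss

Let $\ell(f,r)=(f-r)^2$, and let $\mathcal V$ be a nontrivial interval containing $1/2$. With $\Delta=f-\mu$, Hoeffding's lemma gives
$$\mathbf Ee^{-\eta Z_{\mu,f}}\le\exp(-\eta\Delta^2+\eta^2\Delta^2/2).$$
At $\mu=1/2$, the expectation equals $e^{-\eta\Delta^2}\cosh(\eta\Delta)$. This exceeds $1$ when $\eta>2$ and $\Delta\ne0$ is small. Hence $\eta^*=2$, while the rate in [5] is about $0.17$.

The update corresponds to a Gaussian likelihood with variance $1/(2\eta)$, so the critical variance is $1/4$. Assuming half that variance already gives a total loss of $\theta_N\frac\pi8\sqrt N\ln N$. As $\mathcal V$ shrinks, $b$ tends to zero and $\eta^*$ is unchanged, so the constants of Corollary 1 become exact.

### 4.3 Logarithmic Loss

Let $\ell$ be the negative log-likelihood, without the rescaling used in [5]. Then $e^{-Z_{\mu,f}}$ is a likelihood ratio, so $\eta^*=1$. Thompson Sampling is thus exactly critical.

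The instance in Theorem 1 has prediction error but no regret. We now show that the extra logarithm also costs reward. We allow the bonus of [14], which multiplies weight $i$ after step $t$ by $\exp(\alpha\max_af_i(x_t,a))$.

**Theorem 2.** *Let $\eta=1$, let the prior be uniform, and let $N\ge(5K)^8$. For every $T$, $\gamma\in[0,1]$ and $\alpha\ge0$, there are experts with predictions in $[1/4,3/4]$ and a fixed context sequence such that*
$$R(T)\ge\frac1{800}\min\big\{T,\ \sqrt{KT}\,\ln N\big\}.$$

The proof uses a safe arm and random advice, as in [7, 4], and a second-moment calculation like that of [4]. The additional idea is to release the wrong experts in successive groups.

*Proof.* Set
$$k=\max\{K-1,2\},\quad J=\lfloor\tfrac12\log_2N\rfloor,\quad \tau=\lceil T/J\rceil,\quad \delta^2=\min\Big\{\frac14,\frac{k\ln N}{12\tau}\Big\}.$$
One arm is *safe*, with mean $1/2+\delta/4$. The others are *risky*, with mean $1/2$. Identify the risky arms with the first $K-1$ of $k$ coordinates.

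Choose disjoint groups $G_1,\dots,G_J$ of wrong experts with $|G_j|=\lfloor N2^{-j}\rfloor$. Split time into phases of length $\tau$. In phase $j$, the experts in $G_1\cup\dots\cup G_j$ are *active*, and the others predict correctly.

At each step, every active expert receives a fresh independent vector $\sigma_i\in\{-1,0,1\}^k$. It is uniform among vectors with exactly one $+1$ and one $-1$. The expert predicts $\mu(a)+\delta\sigma_i(a)/2$, where $\sigma_i(\text{safe})=0$. These contexts do not depend on the learner, so it suffices to bound the regret averaged over them.

*The newest group keeps its weight.* Fix a phase $j$ and let $\nu=|G_j|\ge\sqrt N/2$. There are at most $\nu+j+1\le2\nu$ inactive experts. Scale the weights so that each of them has weight $1$.

For $i\in G_j$, let $L_i$ be its likelihood ratio against expert 1, which starts the phase at $1$. Put $S=\sum_{i\in G_j}L_i$ and $Q=\sum_{i\in G_j}L_i^2$. No expert receives a smaller bonus than expert 1, so the group has weight at least $S$.

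Stop when $S<\nu/2$ or $Q>\nu^2/(4k^2)$. If $K\ge3$, all members of the group receive equal bonuses. Before stopping we then have $\bar w_i\le\sqrt Q/S\le1/k$.

One step multiplies $L_i$ by $X_i=1+\delta\sigma_i(a_t)(2r_t-1)$. Take expectations given the past, but not the current context. Then $\mathbf EX_i=1$.

The expert to follow can be drawn before the context. Unless that expert is $i$, the vector $\sigma_i$ is independent of $a_t$ and of the other vectors. Its coordinates have mean zero, so $\mathbf EX_iX_{i'}=1$ for $i\ne i'$. Also, before stopping,
$$\mathbf EX_i^2=1+\delta^2\Pr(\sigma_i(a_t)\ne0)\le1+3\delta^2/k .$$
Indeed, the probability is at most $\bar w_i+2/k$, and the bound is trivial when $K=2$.

Thus $S$ and $S^2-Q$ are martingales. At the end of the phase, the stopped processes satisfy
$$\mathbf E(S-\nu)^2\le\mathbf EQ\le\nu e^{3\delta^2\tau/k}\le\nu N^{1/4}.$$
By the inequalities of Chebyshev and Markov, the probability of stopping is at most
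$$(4+4k^2)N^{1/4}/\nu\le10k^2N^{-1/4}\le1/2 .$$

*Regret.* Before stopping, the active experts hold at least $1/5$ of the weight. Following an active expert selects a risky arm with probability at least $1/2$, and so does uniform exploration. Every step therefore selects a risky arm with probability at least $1/20$, and $R(T)\ge\delta T/80$.

If $T<J$, then $\delta=1/2$. Otherwise $\tau\le2T/J$. Since $J\ge\frac12\ln N$ and $k\ge K/2$, we get $\delta^2\ge\min\{1/4,\,K\ln^2N/(96T)\}$. $\square$

For $K=2$ and $T=\lfloor\ln^2N\rfloor$, the regret is linear. The bound of [5], if it extended to $\eta=1$, would give $O(T^{11/12})$.

A good prior does not help either. Take $p_1=1/2$, put all wrong experts in one equally weighted group, and use a single phase. For $N\ge\max\{e^{2T},(5K)^8\}$, the same proof gives $R(T)\ge T/160$.

The next result complements Theorem 2. It needs no boundedness assumption.

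**Theorem 3.** *For $\eta=1$, $\alpha=0$, $\gamma\in(0,1]$ and arbitrary predictions in $[0,1]$,*
$$R(T)\le\sqrt{KT\ln(eN)\ln(e/p_1)}+\sqrt{\frac{KT\ln(1/p_1)}{2\gamma}}+\gamma T .$$

*Proof.* In (3), take $\lambda=1$ and use $g(ys)\ge g(y)\min\{1,s\}$. The resulting integral is $X-1-\ln X$ for $X\ge1$, and $X\ln X-X+1$ for $0\le X\le1$. Both are at least $(\sqrt X-1)^2$. Since squared Hellinger distance dominates squared total variation,
$$D\ge2g(y)(1-\mathbf E\sqrt X)\ge g(y)(f-\mu)^2 .$$
Use this in place of Lemma 1 in the proof of the upper bound. Writing $e_i(a)=f_i(x_t,a)-\mu(x_t,a)$ and applying (5), we obtain
$$\mathbf E\sum_t\sum_i\bar w_{i,t}\,e_i(a_t)^2\le\ln(eN)\ln(e/p_1).\tag{6}$$

Let $\bar e=\sum_i\bar w_{i,t}e_i$. The conditional mean of $\ln(W_t/W_{t+1})$ is the KL divergence from the true reward law to the posterior predictive law. Pinsker's inequality therefore gives
$$\mathbf E\sum_t\bar e(a_t)^2\le\tfrac12\ln(1/p_1).\tag{7}$$

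Let $a^*$ be an optimal arm and $a^i$ the recommendation of expert $i$. The regret of that expert is at most $e_i(a^i)-e_i(a^*)$. Let $v(a)$ be the normalized weight of the experts recommending $a$. Two applications of Cauchy–Schwarz, as in the decoupling lemma of [14], give
$$\sum_i\bar w_{i,t}\,e_i(a^i)\le\Big(K\sum_av(a)\sum_i\bar w_{i,t}\,e_i(a)^2\Big)^{1/2}.$$
The arm probabilities satisfy $P(a)\ge(1-\gamma)v(a)$ and $P(a^*)\ge\gamma/K$. So the regret of one step is at most
$$\gamma+\Big(K\sum_aP(a)\sum_i\bar w_{i,t}\,e_i(a)^2\Big)^{1/2}+\Big(\frac K\gamma\sum_aP(a)\,\bar e(a)^2\Big)^{1/2}.$$
Sum over $t$, and apply Cauchy–Schwarz with (6) and (7). $\square$

With a uniform prior and the best $\gamma$, this bound is $O(\sqrt{KT}\ln N+(K\ln N)^{1/3}T^{2/3})$. Theorem 2 is therefore tight for all $T\le K\ln^4N$.

Above the critical rate, the regret becomes polynomial in $N$. The proof is in the appendix.

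**Theorem 4.** *For each $\eta>1$ there are $c_\eta,C_\eta>0$ with the following property. Let the prior be uniform, $\alpha=0$, $N\ge C_\eta$ and $T\ge C_\eta N^{1-1/\eta}\ln N$. Then some instance with predictions in $[1/4,3/4]$ has, for every $\gamma$,*
$$R(T)\ge c_\eta\sqrt{T\,N^{1-1/\eta}\ln N}.$$

For the other direction, the regret of expert $i$ is at most $(2\sum_ae_i(a)^2)^{1/2}$. As in [5], Pinsker's inequality then gives $R(T)\le\gamma T+\sqrt{KT\mathcal L(\mathbf p)/\gamma}$ at every rate.

Now fix $\eta$ and a sufficiently small $\varepsilon>0$, and take $\mathcal V=[1/4,3/4]$, a uniform prior and large $N$. The horizon beyond which a suitable $\gamma$ guarantees $R(T)\le\varepsilon T$ is as follows.

| Rate | Horizon |
|---|---|
| $\eta<1$ | $O(K\ln N)$ |
| $\eta=1$ | $\Theta(K\ln^2N)$ |
| $\eta>1$, fixed $K$ | $\Theta(N^{1-1/\eta}\ln N)$ |

## 5 Discussions

The key lemma of [5] extends to every rate below $\eta^*$ and to no other rate. At and above $\eta^*$, the whole prior matters, through $\mathcal C(\mathbf p)$. Tempering is likewise needed for the optimal rate of Feel-Good Thompson Sampling: with the exact likelihood, it loses a factor of at least $\sqrt{\ln N}$.

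The integral $\Lambda$ explains the transition. A wrong expert's likelihood ratio grows by a factor $1/u$ with probability about $u$, and its weight then grows by $u^{-\lambda}$. These lucky runs have a bounded total effect precisely when $u^{-\lambda}$ is integrable. Otherwise only the number of competing experts limits them.

Three questions remain. The lower bounds in Theorems 1 and 4 use adaptive contexts, and we do not know the corresponding formula for a fixed context sequence. Our regret bounds do not match at long horizons, or in their dependence on $K$ when $\eta>1$. Finally, the factors exponential in $\eta b$ leave the exact constants open when per-step losses are large.

## Appendix A: Proof of Theorem 4

Here $\lambda=\eta$. Let $\Lambda=\Lambda(N-1)$. It has order $N^{1-1/\eta}$, and it is at least $\ln N$ because it increases with $\lambda$. Set
$$J=\lfloor\ln N\rfloor,\qquad \tau=\lfloor T/(2J)\rfloor,\qquad \delta^2=16\Lambda/\tau .$$
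For large $C_\eta$ we have $\delta\le1/(4\eta)$, so $(1\pm\delta)^\eta\in[e^{-1/2},e^{1/2}]$. Scale all initial weights to $1$.

**The instance.** Time is divided into *ticks* $s=0,\dots,J\tau-1$, each of at most two steps. In any leftover steps, all experts predict correctly.

Each wrong expert has an independent offset $\phi_i$, uniform on $\{0,\dots,\tau-1\}$. It is *active* at tick $s$ if its weight exceeds the threshold
$$\vartheta_i(s)=\exp\big(-\lfloor(s+\phi_i)/\tau\rfloor\big).$$

In the first step of a tick, one safe arm has mean $1/2+\delta/4$. The other arms are risky, with mean $1/2$. Each active expert receives a fresh uniform sign $\sigma_i$ and predicts $(1+\delta\sigma_i)/2$ on all risky arms. All other predictions are correct. If the learner plays the safe arm, a second step follows, with fresh signs and with every arm risky.

Each tick thus contains exactly one risky pull. It multiplies each active weight by $(1+\delta\xi_i)^\eta$, where $\xi_i=\sigma_i(2r-1)$. Given the expert followed, the arm depends on at most one sign, and $2r-1$ is an independent uniform sign. So the $\xi_i$ are independent uniform signs, independent of the past. The weights of different wrong experts, indexed by ticks, are therefore independent and identically distributed processes.

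**Reduction to one expert.** Fix a tick $s\ge\tau$, and let $B$ be the normalized weight of the active experts. The first step of the tick has expected regret at least $\delta\,\mathbf EB/8$.

The inactive experts, including expert 1, have total weight at most
$$1+Ne^{1-s/\tau}\le m:=4Ne^{-s/\tau}.$$
Put $Y_i=g(w_i/m)\,\mathbb I(i\text{ is active})\in[0,1]$. Then $B\ge g(\sum_iY_i)\ge\frac12(1-e^{-\sum_iY_i})$. By independence and the bound $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbf EB\ge\tfrac12\big(1-e^{-(N-1)\mathbf EY_2/2}\big).\tag{8}$$

**One expert.** The threshold of expert 2 fell to its current value $\vartheta$ exactly $u=(s+\phi_2)\bmod\tau$ ticks ago, and $u$ is uniform on $\{0,\dots,\tau-1\}$. All its earlier thresholds were at least $e\vartheta$. Its weight at that moment was therefore at least $e^{1/2}\vartheta$.

Let $z_0=e^{1/2}$, and let $z_u$ be the multiplicative walk with steps $(1+\delta\xi)^\eta$. Let $\zeta$ be the first time at which $z_u\le1$. Drive the walk with the expert's own signs. While $u<\zeta$, the expert is active and has weight at least $\vartheta z_u$. Since $\vartheta/m\ge\epsilon:=1/(4eN)$,
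$$\mathbf EY_2\ge\frac1\tau\,\mathbf E\sum_{u<\min\{\tau,\zeta\}}g(\epsilon z_u).$$

Apply the second part of Lemma 1 to $Z=-\ln(1+\delta\xi)$, for which $\mathbf EZ\le\delta^2$. Telescoping up to $\min\{\tau,\zeta\}$ gives
$$e^{1/2}\eta\,\delta^2\tau\,\mathbf EY_2\ \ge\ \Psi(e^{1/2}\epsilon)-\Psi(\epsilon)-\mathbf E\Psi(\epsilon z_\tau).$$
The difference of the first two terms is at least $\psi(\epsilon)/2\ge\epsilon\Lambda/2$. By (1) and the bound $\mathbf E\sqrt{1+\delta\xi}\le e^{-\delta^2/8}$,
$$\mathbf E\Psi(\epsilon z_\tau)\le4\eta\,e^{-\tau\delta^2/8}\le4\eta N^{-2}\le\epsilon\Lambda/4$$
for large $N$.

Since $\delta^2\tau=16\Lambda$, the quantity $(N-1)\mathbf EY_2$ is at least a positive constant depending only on $\eta$. By (8), so is $\mathbf EB$. Summing over the $(J-1)\tau$ ticks with $s\ge\tau$ gives
$$R(T)=\Omega_\eta(\delta J\tau)=\Omega_\eta\big(\sqrt{T\Lambda\ln N}\big).\qquad\square$$
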